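\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\be}{\bm{\epsilon}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{A One-Step Convergence Proof for Differential-Coded Decentralized Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The DC-DGD algorithm of Zhang, Liu, Zhu and Bentley saves communication in network-distributed optimization by compressing the increments of the local variables. Its main guarantee is $O(1/t)$ convergence to an error ball whenever the compressor's signal-to-noise ratio (SNR) exceeds $(1-\lambda_N)/(1+\lambda_N)$. The original proof needs two auxiliary theorems and expands each iterate over its entire history. We give a proof that examines a single iteration. It has three features: i) it uses one potential function and one telescoping sum; ii) it keeps the SNR threshold, the step-size range and the leading constant; and iii) it corrects the scaling of the published bound, which we show to be false as printed. A still shorter argument gives the same rate with other constants, together with almost sure convergence to the ball.
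\end{abstract}

\section{Introduction}

In decentralized gradient descent (DGD) \cite{NO}, each node of a network averages its state with those of its neighbors and takes a local gradient step. Sending whole states is expensive in high dimensions. Zhang \emph{et al.} \cite{ZLZB} therefore proposed DC-DGD, in which the nodes send compressed increments. Their main result \cite[Theorem~3]{ZLZB} is that, above an explicit SNR threshold, DC-DGD reaches an error ball at rate $O(1/t)$, even for non-convex objectives.

Their proof has three stages. The first shows that the squared gradients of a penalized objective $L_\alpha$ are summable. The second writes the iterate in terms of all past gradients and noises, using powers of the consensus matrix. After a double sum of cross terms is removed, this bounds the disagreement between nodes by a convolution. The third inserts that convolution into a descent inequality for the network average, sums over time, and appeals to the first stage again.

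The purpose of this paper is to remove the history from the argument. Our results are as follows:
\begin{itemize}
\item We prove the theorem from a \emph{one-step} inequality. The disagreement and the compression noise both cancel in the drift of one potential, so neither is ever bounded along the trajectory. No matrix powers, cross terms between iterations or convolutions occur, and no result of \cite{ZLZB} is assumed.
\item The bound printed in \cite{ZLZB} does not scale correctly with the objective, and a two-node example refutes it. We prove it with the scaling corrected. Section~\ref{sec:results} lists every difference between the two statements.
\item If the exact constants are not needed, the descent inequality for the average can be dropped too. What remains is a few lines long and also controls the last iterate.
\end{itemize}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:main} contains the model, the results and their proofs. Section~\ref{sec:example} gives the example, and Section~\ref{sec:conclusion} concludes.

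\section{Related Works}\label{sec:related}

The ideas we use come from three lines of research.

\smallskip
\emph{1) DGD as a Penalty Method:}
Yuan \emph{et al.} \cite{YLY} analyzed DGD as gradient descent on $L_\alpha$, and Zeng and Yin \cite{ZY} extended this to non-convex objectives. For strongly convex objectives, Larsson and Michelusi \cite{LM} treat convergence to a fixed point separately from the bias of that point. Our Theorem~\ref{thm:path} makes a similar separation.

\smallskip
\emph{2) Differential-Coded DGD:}
Tang \emph{et al.} \cite{Tang} studied the same recursion with stochastic gradients, under a stricter SNR condition. The observation that the decrease of $L_\alpha$ controls the compression noise is due to \cite{ZLZB}, which is the closest earlier work. We rederive it in \eqref{eq:penalty}.

\smallskip
\emph{3) One-Step Estimates and Potentials:}
The descent estimate \eqref{eq:mean} for the average and the recursion \eqref{eq:gossip} for the disagreement are standard in form; see \cite{Lian,Kol}. Potentials that add an objective gap, a disagreement term and a compression error are used for other compressed methods \cite{HP,IGS}. We claim none of these tools as new. Our contribution is to put $L_\alpha$ in the place of the compression error, with weights that make the cancellation exact down to the SNR threshold of \cite{ZLZB}.

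\section{One-Step Analysis of DC-DGD with SNR-Constrained Compressors}\label{sec:main}

We first recall the problem and the algorithm, then state the results, and finally prove them.

\subsection{Problem Formulation}

A connected network of $N$ nodes minimizes $f=\sum_{i=1}^N f_i$ over $\mathbb{R}^d$. Node $i$ knows $f_i$ and holds a copy $\x_i\in\mathbb{R}^d$. For the stacked vector $\x\in\mathbb{R}^{Nd}$, put
\[
F(\x)=\sum_{i=1}^N f_i(\x_i),\qquad \bar\x=\frac1N\sum_{i=1}^N\x_i .
\]
Let $\bP\x=(\bar\x,\dots,\bar\x)$ and $\bQ=\I-\bP$. These are orthogonal projections, and $F(\bP\x)=f(\bar\x)$.

The consensus matrix $\W$ is symmetric and doubly stochastic, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N>-1$. It acts blockwise on stacked vectors. With $\beta=\max\{|\lambda_2|,|\lambda_N|\}$, we have $\bP\W=\bP$ and $\|\bQ\W\x\|\le\beta\|\bQ\x\|$.

\subsection{The DC-DGD Algorithm}

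\begin{defn}
A random map $C$ is an unbiased compressor with SNR threshold $\eta$ if $\E[C(\z)]=\z$ and $\E\|C(\z)-\z\|^2\le\|\z\|^2/\eta$ for all $\z$.
\end{defn}

DC-DGD starts from $\x_0=\0$. With step-size $\alpha>0$, node $i$ performs
\[
\x_{i,t+1}=\x_{i,t}+C\big([\W\x_t]_i-\alpha\nabla f_i(\x_{i,t})-\x_{i,t}\big).
\]
It sends the compressed increment to its neighbors, who use it to update their blocks of $\W\x_t$. Each call of $C$ uses independent randomness, as is implicit in the proof of \cite[Theorem~3]{ZLZB}. Define
\[
L_\alpha(\x)=\tfrac12\x^\top(\I-\W)\x+\alpha F(\x).
\]
One iteration then takes $\x$ to
\[
\x^+=\x-\g+\be,\qquad \g=\nabla L_\alpha(\x).
\]
Given the past, the blocks of $\be$ are independent and have mean zero. Hence, conditionally,
\begin{equation}\label{eq:noise}
\sigma^2\triangleq\E\|\be\|^2\le\|\g\|^2/\eta,\qquad \E\|\bP\be\|^2=\sigma^2/N .
\end{equation}

\subsection{Main Theoretical Results}\label{sec:results}

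\begin{assumption}\label{as}
The function $f$ attains its minimum $f^*$. Each $\nabla f_i$ is $L$-Lipschitz and has norm at most $D$.
\end{assumption}

Set $\Delta=f(\0)-f^*$ and
\begin{gather*}
K=(1+\lambda_N-\alpha L)\eta-(1-\lambda_N+\alpha L),\\
R=\frac{\alpha NDL}{1-\beta},\qquad
\Gamma=\frac{1}{K}\Big(2L+\frac{2\alpha NL^2}{1-\beta}\Big).
\end{gather*}
The condition $K>0$ is equivalent to
\[
\eta>\frac{1-\lambda_N}{1+\lambda_N},\qquad
\alpha<\frac{\lambda_N(\eta+1)+\eta-1}{L(1+\eta)} .
\]
This is the whole range in which the bound of \cite{ZLZB} is finite.

Let $\delta=f^*-\alpha^{-1}\inf L_\alpha$. In \cite{ZLZB} the lower bound $f^*$ is applied to stacked vectors, that is, $F\ge f^*$ is taken for granted. In that case $\delta=0$. We do not require this, because always
\begin{equation}\label{eq:delta}
0\le\delta\le\frac{\alpha ND^2}{2(1-\beta)} .
\end{equation}
Indeed, $L_\alpha(\bP\x)=\alpha f(\bar\x)$ gives the first inequality. For the second, put $s=\|\bQ\x\|$ and minimize over $s$ in
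$L_\alpha(\x)\ge\frac{1-\beta}{2}s^2+\alpha f^*-\alpha\sqrt NDs$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as} hold and let $K>0$. For all $t\ge1$,
\begin{equation}\label{eq:main}
\sum_{\tau=0}^t\E\|\nabla f(\bar\x_\tau)\|^2
\le\frac{2N\Delta}{\alpha}+\Gamma(\Delta+\delta)+R^2t .
\end{equation}
In particular,
\[
\min_{0\le\tau\le t}\E\|\nabla f(\bar\x_\tau)\|^2
\le\frac{2N\Delta/\alpha+\Gamma(\Delta+\delta)}{t}+R^2 .
\]
\end{theorem}

The right-hand side printed in \cite[Theorem~3]{ZLZB} is
\begin{equation}\label{eq:printed}
\frac{2N\Delta}{\alpha}+\frac{\Delta}{K}\Big(2L+\frac{4\alpha}{1-\beta^2}\Big)
+\frac{\alpha^2N^2D^2L}{(1-\beta)^2}\,t .
\end{equation}
It differs from \eqref{eq:main} in two respects.

\emph{1) Scaling.} Let $\delta=0$. Since $2/(1-\beta)\le4/(1-\beta^2)$, Theorem~\ref{thm:main} gives \eqref{eq:printed} with $4\alpha NL^2$ in place of $4\alpha$ and with $L^2$ in place of $L$ in the last term. If $NL^2\le1$, it gives \eqref{eq:printed} verbatim. Any instance can be brought to this form by $(f_i,\alpha)\mapsto(sf_i,\alpha/s)$, which does not change the iterates. For general $L$, the bound \eqref{eq:printed} is false (Section~\ref{sec:example}). Both corrections come from the estimate
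\[
\Big\|\sum\nolimits_i\big(\nabla f_i(\x_i)-\nabla f_i(\bar\x)\big)\Big\|^2\le NL^2\|\bQ\x\|^2,
\]
which the original argument also needs. We do not claim that the factor $N$ in $\Gamma$ is optimal.

\emph{2) The term $\delta$.} This term appears only if $F\ge f^*$ fails. The original argument does not cover that case: $f_1(u)=u$ and $f_2(u)=-u$ give $\Delta=0$ and $\nabla L_\alpha(\0)\ne\0$, contrary to \cite[Theorem~1]{ZLZB}.

Tuning the step-size to the horizon gives the $t^{-2/3}$ rate of \cite[Corollary~1]{ZLZB}, with the constant that follows from \eqref{eq:main}.

\begin{corollary}\label{cor}
Let Assumption~\ref{as} hold, $\Delta>0$ and $\eta>(1-\lambda_N)/(1+\lambda_N)$. Run $t$ iterations with $\alpha^3=\Delta(1-\beta)^2/(ND^2L^2t)$. As $t\to\infty$,
\[
\min_{0\le\tau\le t}\E\|\nabla f(\bar\x_\tau)\|^2
\le3\Big(\frac{N^2DL\Delta}{(1-\beta)t}\Big)^{2/3}+O\Big(\frac1t\Big).
\]
\end{corollary}

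Our last result is not needed for Theorem~\ref{thm:main}. Its leading constant depends on the compressor, but its proof is shorter and it controls the whole trajectory.

\begin{theorem}\label{thm:path}
Let Assumption~\ref{as} hold, let $K>0$, and put $\rho=\alpha L/(1-\beta)$. Then
\[
\sum_{\tau=0}^\infty\E\big(\|\nabla f(\bar\x_\tau)\|-R\big)_+^2
\le A\triangleq\frac{2N\eta(1+\rho)^2(\Delta+\delta)}{\alpha K}.
\]
Hence $\frac1t\sum_{\tau<t}\E\|\nabla f(\bar\x_\tau)\|^2\le2A/t+2R^2$, and almost surely $\limsup_t\|\nabla f(\bar\x_t)\|\le R$.
\end{theorem}

\subsection{Proofs of the Main Theoretical Results}

We use the descent lemma: if $\nabla h$ is $M$-Lipschitz, then $h(\x+\bu)\le h(\x)+\langle\nabla h(\x),\bu\rangle+\frac M2\|\bu\|^2$. For a gradient step on $f$ with step-size $1/(NL)$, it gives
\begin{equation}\label{eq:gap}
\|\nabla f(\bar\x)\|^2\le2NL\,(f(\bar\x)-f^*).
\end{equation}

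Consider one iteration $\x\mapsto\x^+$, with expectations conditional on the past. Put $a=\alpha L$ and $\bv=\alpha\bP\nabla F(\bP\x)$. Since $\bP\g=\alpha\bP\nabla F(\x)$,
\begin{equation}\label{eq:v}
\|\bv\|^2=\frac{\alpha^2}{N}\|\nabla f(\bar\x)\|^2,\qquad
\|\bv-\bP\g\|\le a\|\bQ\x\| .
\end{equation}
The gradient of $L_\alpha$ is $M$-Lipschitz with $M=1-\lambda_N+a$, and $K=(2-M)\eta-M$. The descent lemma and \eqref{eq:noise} give
\begin{align}
2\E[L_\alpha(\x^+)-L_\alpha(\x)]&\le-(2-M)\|\g\|^2+M\sigma^2\notag\\
&\le-(K/\eta)\|\g\|^2\le-K\sigma^2.\label{eq:penalty}
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $a\le1$. The descent lemma for $F$ at $\bP\x$, followed by \eqref{eq:v}, gives
\begin{align}
&2\alpha\E[f(\bar\x^+)-f(\bar\x)]\notag\\
&\qquad\le-2\langle\bv,\bP\g\rangle+\|\bP\g\|^2+a\sigma^2/N\notag\\
&\qquad\le-\|\bv\|^2+a^2\|\bQ\x\|^2+a\sigma^2/N.\label{eq:mean}
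\end{align}
Since $\x-\g=\W\x-\alpha\nabla F(\x)$ and the square is convex,
\begin{align}
\E\|\bQ\x^+\|^2&\le\big(\beta\|\bQ\x\|+\alpha\sqrt ND\big)^2+\sigma^2\notag\\
&\le\beta\|\bQ\x\|^2+\frac{\alpha^2ND^2}{1-\beta}+\sigma^2.\label{eq:gossip}
\end{align}
Let $b=a^2/(1-\beta)$ and $c=(a/N+b)/K=\alpha\Gamma/(2N)$. Define a potential with three nonnegative terms,
\[
\Phi(\x)=2\alpha\big(f(\bar\x)-f^*\big)+b\|\bQ\x\|^2+2c\big(L_\alpha(\x)-\inf L_\alpha\big).
\]
Add \eqref{eq:mean}, $b$ times \eqref{eq:gossip} and $c$ times \eqref{eq:penalty}. In the drift of $\Phi$, the terms in $\|\bQ\x\|^2$ and $\sigma^2$ cancel, leaving
\[
\E\Phi(\x^+)-\Phi(\x)\le\frac{\alpha^2}{N}\big(R^2-\|\nabla f(\bar\x)\|^2\big).
\]
Take full expectations and sum over the first $t$ iterations. We have $\Phi(\0)=2\alpha\Delta+2c\alpha(\Delta+\delta)$, and \eqref{eq:gap} gives $\Phi(\x_t)\ge\alpha^2\|\nabla f(\bar\x_t)\|^2/(Na)$. With $e_\tau=\E\|\nabla f(\bar\x_\tau)\|^2$, we obtain
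\begin{equation}\label{eq:sum}
\sum_{\tau<t}e_\tau+\frac{e_t}{a}\le\frac{2N\Delta}{\alpha}+\Gamma(\Delta+\delta)+R^2t ,
\end{equation}
which implies \eqref{eq:main}.

If $a>1$, the trivial bound $e_\tau\le N^2D^2$ suffices. Together with \eqref{eq:gap}, it gives $e_0\le2N\Delta/\alpha+(1-1/a)N^2D^2$. Thus $\sum_{\tau\le t}e_\tau\le2N\Delta/\alpha+(2-1/a)N^2D^2t$. Finally, $(2-1/a)N^2D^2\le a^2N^2D^2\le R^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
As $\alpha\to0$, $K$ has a positive limit, so $\Gamma(\Delta+\delta)=O(1)$. The chosen $\alpha$ makes $2N\Delta/(\alpha t)=2R^2$, and $3R^2$ is the stated leading term.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
At every point $\x$,
\[
(1-\beta)\|\bQ\x\|\le\|(\I-\W)\x\|\le\|\g\|+\alpha\sqrt ND .
\]
By \eqref{eq:v}, it follows that $\|\nabla f(\bar\x)\|\le R+(1+\rho)\sqrt N\|\g\|/\alpha$. Summing \eqref{eq:penalty} gives $\sum_\tau\E\|\g_\tau\|^2\le2\alpha\eta(\Delta+\delta)/K$, which proves the first claim. The others follow because $s^2\le2(s-R)_+^2+2R^2$ for $s\ge0$, and because a nonnegative series with finite mean converges almost surely.
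\end{proof}

We close with two remarks that the proofs above do not use.

\emph{1) Dependent compressors.} Independence between nodes enters only through the term $a\sigma^2/N$ in \eqref{eq:mean}. Without it, Theorem~\ref{thm:main} holds with $2NL$ in place of $2L$ in $\Gamma$, and Theorem~\ref{thm:path} is unchanged.

\emph{2) Deleting $\delta$.} Even when $\delta>0$, it can be deleted from \eqref{eq:main} if $(1-\beta)/N+a\le(1-a)K$. This holds for all small $\alpha$ once $\eta$ is more than $1+1/N$ times its threshold. Indeed, \eqref{eq:delta} then gives $a\Gamma\delta\le(1-a)R^2$. The bound without $\delta$ holds at $t=0$ by \eqref{eq:gap}. It follows at time $t$ by adding $a$ times \eqref{eq:sum} to $1-a$ times the bound at time $t-1$.

\section{A Two-Node Example}\label{sec:example}

We now show that \eqref{eq:printed} needs a correction. Take $N=2$, $d=1$ and
\[
\W=\begin{bmatrix}3/4&1/4\\1/4&3/4\end{bmatrix},
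\]
so that $\beta=\lambda_N=1/2$. Let $C$ be the identity, which satisfies the definition with $\eta=3$. Let $\pi$ be the projection onto $[-2,2]$, and define the objectives by
\[
\alpha f_1'(u)=\pi(u/4-1),\qquad \alpha f_2'(u)=\pi(5u/8+2).
\]
Both are convex and coercive. Assumption~\ref{as} holds with $L=5/(8\alpha)$ and $D=2/\alpha$, and $K=3/2$.

The first iterate is $\x_1=(1,-2)$. It is a fixed point, because
\[
(\I-\W)\x_1=(3/4,-3/4)=-\alpha\nabla F(\x_1).
\]
Since $\alpha f'(0)=1$ and $\alpha f'(-1/2)=9/16$, we have $|f'(\bar\x_\tau)|^2\ge81/(256\alpha^2)$ for all $\tau$. The coefficient of $t$ in \eqref{eq:printed} is $40/\alpha$, which is smaller when $\alpha=10^{-3}$. Both inequalities of \cite[Theorem~3]{ZLZB} therefore fail for large $t$, whatever the constant term.

Assuming $F\ge f^*$ does not help, since only the values on $[-2,1]$ were used. To the right of this interval, we may bend both derivatives down to $-D$, hold them there on a long interval, and return them to zero together. This keeps $L$ and $D$ and gives $f_1$ and $f_2$ a common global minimizer.

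\section{Conclusion}\label{sec:conclusion}

The convergence theorem for DC-DGD, with its scaling corrected, follows from the drift of one potential over one iteration. Averaging pays for the gradient error caused by disagreement, and the decrease of $L_\alpha$ pays for the compression noise. The SNR threshold, the step-size range and the leading constant $2N/\alpha$ of \cite{ZLZB} are all retained.

\end{document}
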